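# Causal Discovery from Confounded Discrete Data using Hidden Compact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning causal relations from observations is hardest when common causes are unobserved. For categorical variables, the hidden compact representation model of Cai et al. separates cause from effect by assuming that the cause acts through a variable with fewer categories, but it excludes confounding. In this paper we determine what this assumption identifies among any number of variables, with hidden confounders of unrestricted number and cardinality. For almost all parameters, the observed distribution determines one fully oriented mixed graph. Two causal structures share this graph exactly when they impose the same equality constraints. If the true graph is maximal and arid, as all directed acyclic graphs and maximal ancestral graphs are, it is recovered exactly, including its confounded pairs. We then give a necessary and sufficient graphical criterion for a causal effect to be identifiable when the graph is unknown. Finally, we prove that the Bayesian Information Criterion and an explicit algorithm are both consistent.

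## 1 Introduction

Experiments are often unavailable, and observational studies rarely record every common cause. When the causal graph is known, the effects that can be computed despite hidden confounding are completely characterized [Tian and Pearl, 2002; Shpitser and Pearl, 2006]. When it is unknown, constraint-based methods recover a Markov equivalence class [Spirtes *et al.*, 2000], and the effects determined by this class are also characterized [Jaber *et al.*, 2019; Chen and Mooij, 2026]. Nested Markov constraints refine the class [Richardson *et al.*, 2023]. Without assumptions on the mechanisms there are no further equality constraints [Evans, 2018], so a complete directed acyclic graph (DAG) remains indistinguishable from pure confounding. On linear non-Gaussian data one can do better, and bow-free mixed graphs are identifiable [Wang and Drton, 2023].

For categorical data, asymmetries between cause and effect have been obtained from additive noise [Peters *et al.*, 2010], low-entropy noise [Kocaoglu *et al.*, 2017] and uniform channels [Figueiredo and Oliveira, 2023]. The Hidden Compact Representation (HCR) model of Cai *et al.* [2018] assumes that $X$ acts on $Y$ through a non-injective function $f(X)$. They identify the direction of an unconfounded pair and leave confounding as future work. The multivariate extension of Qiao *et al.* [2021] and the related staged tree methods [Leonelli and Varando, 2023] also work without hidden confounders.

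Their food poisoning example suggests that the assumption can do much more. Two harmless dishes lead to the same distribution of diagnoses. If an unrecorded illness influenced both the choice of dish and the diagnosis, this tie would normally be broken. A surviving tie is therefore evidence both for the direction and against confounding. The second point also underlies the use of two control groups [Rosenbaum, 1987] and the causal coarsening theorem [Chalupka *et al.*, 2015], where the direction is given. With many confounded variables, however, a tie may be visible only after a reweighting that depends on the unknown graph.

We avoid this circularity by linearizing the constraints of the model at a product distribution, a technique of Evans [2018, 2020]. In general, different causal models can have the same linearization. We prove that under HCR this cannot happen, and that the pairwise part of the linearization already determines all equality constraints. The resulting invariant is a variant of the maximal arid projection of Shpitser *et al.* [2018]. Passing from constraints to generic identifiability by a dimension count is standard; see Asiaee *et al.* [2026] for linear Gaussian models.

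Our contributions are 1) a classification of confounded HCR models by one identifiable, fully oriented graph, 2) a sound and complete criterion for identifying causal effects without the graph, 3) exact identification of maximal arid graphs from a single tie per edge, and 4) two consistent estimation procedures.

## 2 Hidden Compact Representation Model with Confounders

Let $X_v$, $v\in V$, take values in finite sets $\mathcal X_v$ with at least two elements, and put $\mathcal X=\prod_v\mathcal X_v$. A *graph* $G$ has bidirected edges $u\leftrightarrow v$ and a *label* $f_{uv}$ for each ordered pair of distinct vertices. The label is a function on $\mathcal X_u$, identified with the partition it induces. We write $u\to v$ when $f_{uv}$ is not constant, and we require these edges to be acyclic. A pair with both kinds of edge is a *bow*.

Write $f\le f'$ if $f$ is a function of $f'$. Write $G\subseteq G'$ if $G'$ has all bidirected edges of $G$ and $f_{uv}\le f'_{uv}$ for all pairs. For $u\notin C$, let $f_{uC}=(f_{uv})_{v\in C}$.

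A *hidden structure* for $G$ is a finite list of independent variables $H_j$. Each has finitely many states, at least two, and a set of children in $V$. Two vertices must share a hidden parent exactly when $u\leftrightarrow v$. The parameter $\theta$ consists of positive distributions for the $H_j$ and positive tables

$$p_v\big(x_v\mid (f_{uv}(x_u))_{u},\ (h_j)_{j\to v}\big).$$

For $S\subseteq V$, put $Q_S(x)=\mathbb E_H\prod_{v\in S}p_v$. The observed distribution is $P_\theta=Q_V$, and intervening on $A$ gives $Q_{V\setminus A}$.

Let $M_G$ be the set of all $P_\theta$ over all hidden structures. Let $Z_G$ be the common zero set of the polynomials that vanish on $M_G$. Since a table may ignore an argument, $G\subseteq G'$ implies $M_G\subseteq M_{G'}$. "Almost every $\theta$" refers to Lebesgue measure for a fixed hidden structure.

**The canonical graph.** The words *connected* and *component* always refer to bidirected edges within a nonempty vertex set. A *path* is directed unless stated otherwise, and may have length zero. The *sinks* $s(C)$ are the vertices of $C$ with no child in $C$. Let $\langle v\rangle$ be the union of all connected sets whose only sink is $v$. It is itself such a set. Define $G^\circ$ as follows.

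- $u\leftrightarrow v$ in $G^\circ$ if some connected set $C$ contains $u$ and $v$ and has $s(C)\subseteq\{u,v\}$. We call $C$ a *witness*.
- $f^\circ_{uv}=f_{u\langle v\rangle}$ if $u\notin\langle v\rangle$, and $f^\circ_{uv}$ is constant otherwise.

If $u\to v$ in $G^\circ$, then $u$ is an ancestor of $v$ in $G$, so $G^\circ$ is acyclic. Such a pair has no witness $C$, because $C\cup\langle v\rangle$ would have $v$ as its only sink, forcing $u\in\langle v\rangle$. Thus $G^\circ$ has no bows.

Following Shpitser *et al.* [2018], $G$ is *arid* if $\langle v\rangle=\{v\}$ for all $v$, and *maximal arid* if in addition $G^\circ=G$. For arid $G$, the graph $G^\circ$ has the same directed edges and labels as $G$. Their projection joins $u\in\langle v\rangle$ to $v$ by a directed edge, whereas ours uses a bidirected edge.

**The score.** Fix a positive product distribution $\mu=\prod_v\mu_v$, and let $E_v$ average over $x_v$ under $\mu_v$. Let $L_v$ be the real functions of $x_v$, and let $L(f)$ be the real functions of $f$. A superscript $0$ denotes the subspace of mean zero. Define

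$$W_C=\bigotimes_{v\in s(C)}L_v^0\ \otimes\bigotimes_{v\in C\setminus s(C)}L_v\ \otimes\bigotimes_{u\notin C}L(f_{uC}),\qquad T_G=\sum_{C\text{ connected}}W_C. \tag{1}$$

Lemma 2 shows that $d_G=\dim T_G$ is the dimension of the model. For a pair $X\to Y$ it equals the parameter count of Cai *et al.* For $m$ independent observations, the Bayesian Information Criterion (BIC) is

$$\mathcal L^*(G)=\sup_{P\in M_G}\sum_{i=1}^m\log P(x^{(i)})-\frac{d_G}{2}\log m .$$

**An explicit algorithm.** The following rules, due without labels to Tian and Pearl [2002], are immediate from the definition of $Q_S$.

- **R1.** For $u\notin S$, $Q_S$ depends on $x_u$ only through $f_{uS}$.
- **R2.** If $v\in s(S)$, then $Q_{S\setminus v}=\sum_{x_v}Q_S$.
- **R3.** $Q_S$ is the product of $Q_R$ over the components $R$ of $S$.

Let $R$ be a union of components of $S$. Take a chain $\emptyset=S_0\subset\dots\subset S_k=S$ with no directed edge from $S\setminus S_i$ into $S_i$, and with each $S_i\setminus S_{i-1}$ inside $R$ or disjoint from it. Since $Q_{S_i}=Q_{S_i\cap R}Q_{S_i\setminus R}$, telescoping gives

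$$Q_R=\prod_{i:\,S_i\setminus S_{i-1}\subseteq R}\frac{Q_{S_i}}{Q_{S_{i-1}}},\qquad Q_{S_i}=\sum_{x_{S\setminus S_i}}Q_S. \tag{2}$$

Call $S$ *reachable* if it arises from $V$ by repeatedly deleting a sink or passing to a component. Fixing one such derivation gives a rational formula $\Phi_S$ with $Q_S=\Phi_S(P)$ on $M_G$. The formula is defined for all positive $P$ and depends only on the edges of $G$. We set $\Phi_V(P)=P$ and $\Phi_\emptyset=1$. We say that $P$ *fits* $G$ if the tables $\Phi_S(P)$ satisfy R1–R3 for all reachable $S$.

Algorithm 1 uses dynamic programming over subsets, as in Silander and Myllymäki [2006]. Here $P_B$ is the margin of $P$ on $B$.

---

**Algorithm 1** Recovery of the canonical graph

**Input:** a positive distribution $P$

1. Let $K_\emptyset$ be the empty graph.
2. For each nonempty $B\subseteq V$, in order of size, perform steps 3 and 4.
3. For each $v\in B$ with $K_{B\setminus v}$ defined, and all disjoint $I,J\subseteq B\setminus v$:
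   - Form $G'$ from $K_{B\setminus v}$ by adding $u\to v$ for $u\in I$ and $u\leftrightarrow v$ for $u\in J$. Skip it unless it is maximal arid.
   - For $u\in I$, let $f_{uv}$ merge two categories when exchanging them never changes $\Phi_{\{v\}}(P_B)$.
   - Keep $G'$ if these labels are neither constant nor injective and $P_B$ fits $G'$.
4. Let $K_B$ be a kept graph with the smallest $d_{G'}$, if there is one.
5. Return $K_V$.

---

On data, we use the empirical distribution and treat differences below $m^{-1/4}$ as zero. The next section shows that the output is correct and determines which causal effects it yields.

## 3 Identifiability

We first establish the asymmetry on which identification rests. For a set $M\ni\mu$ of distributions, define

$$\operatorname{Tan}(M)=\{\psi\in\mathbb R^{\mathcal X}: d\varphi_\mu(\mu\psi)=0\text{ for every polynomial }\varphi\text{ vanishing on }M\}.$$

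Allowing rational $\varphi$ whose denominator is nonzero on $M$ gives the same space.

**Theorem 1.** *Let $M$ be $M_G$, or its subset given by any one hidden structure. Then $\operatorname{Tan}(M)=T_G$. Moreover, $T_G$ determines $G^\circ$ among the graphs that are compact in the following sense:*

> *A1. For every $v$ and every $u\notin\langle v\rangle$, the function $f_{u\langle v\rangle}$ is not injective.*

*Proof.* First we show $T_G\subseteq\operatorname{Tan}(M)$. Let $C$ be connected. For $v\in C$, take

$$g_v=a_v(x_v)\prod_{u\ne v}b_{uv}(x_u),\qquad a_v\in L_v^0,\quad b_{uv}\in L(f_{uv}),$$

and write $g_B=\prod_{v\in B}g_v$. The products $g_C$ span $W_C$. This is checked one coordinate at a time, and only a vertex $u\in C$ with a child $v\in C$ needs comment. Its possible factors include all of $L_u^0$. They also include $b^2$ for a nonzero $b\in L^0(f_{uv})$, which has positive mean. So they span $L_u$.

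Let $\varphi$ vanish on $M$. Then $\varphi(P_\theta)$ is the zero polynomial in $\theta$, so we may use boundary parameters. Let $H_j$ equal $1$ with probability $\delta_j$ and $0$ otherwise. Set $p_v=\mu_v(1+\epsilon_vg_v\prod_{j\to v}h_j)$ for $v\in C$, and $p_v=\mu_v$ elsewhere. With $J(B)$ denoting the hidden parents of $B$,

$$P=\mu\Big(1+\sum_{\emptyset\ne B\subseteq C}g_B\prod_{v\in B}\epsilon_v\prod_{j\in J(B)}\delta_j\Big).$$

Expand $\varphi(P)$ around $\mu$ and take the coefficient of $\prod_{v\in C}\epsilon_v\prod_{j\in J(C)}\delta_j$. A contribution of order $k\ge2$ would require a partition of $C$ into $k$ blocks with disjoint sets of hidden parents. No such partition exists, because $C$ is connected. The coefficient is therefore $d\varphi_\mu(\mu g_C)$, and it must vanish.

Second, we show that $\operatorname{Tan}(M)\subseteq T_G$ for every $M\ni\mu$ whose members all fit $G$. Take $\psi\in\operatorname{Tan}(M)$. For reachable $S$, let $\psi_S$ be the derivative of $\log\Phi_S$ at $\mu$ in the direction $\mu\psi$. Thus $\psi_V=\psi$ and $\psi_\emptyset=0$. Since $\Phi_S(\mu)=\prod_{v\in S}\mu_v$, differentiating R1–R3 gives three facts:

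- $\psi_S$ depends on $x_u$, $u\notin S$, only through $f_{uS}$;
- $\psi_{S\setminus v}=E_v\psi_S$ for $v\in s(S)$;
- $\psi_S$ is the sum of $\psi_R$ over the components $R$ of $S$.

For connected $S$ it follows that

$$\psi_S^*:=\prod_{v\in s(S)}(I-E_v)\psi_S=\sum_{J\subseteq s(S)}(-1)^{|J|}\psi_{S\setminus J}\ \in W_S. \tag{3}$$

By induction on $|S|$, every $\psi_S$ is a linear combination of such terms $\psi_C^*$, with coefficients depending only on $G$. Hence $\psi\in T_G$.

Third, apply $\pi_{uv}=(I-E_u)(I-E_v)\prod_{w\ne u,v}E_w$. It annihilates $W_C$ unless $s(C)\subseteq\{u,v\}$. In that case the image is $L_u^0\otimes L_v^0$ if $C$ contains both vertices. If $C$ contains $v$ but not $u$, then $C\subseteq\langle v\rangle$ and the image is $L^0(f_{uC})\otimes L_v^0$. Therefore

$$\pi_{uv}T_G=\begin{cases}L_u^0\otimes L_v^0&\text{if }u\leftrightarrow v\text{ in }G^\circ,\\ L^0(f^\circ_{uv})\otimes L_v^0+L_u^0\otimes L^0(f^\circ_{vu})&\text{otherwise.}\end{cases} \tag{4}$$

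In the second line at most one summand is nonzero, so under A1 the space is a proper subspace of $L_u^0\otimes L_v^0$. A nonzero proper subspace cannot have both forms $U\otimes L_v^0$ and $L_u^0\otimes U'$. Thus (4) determines the edge, its direction and its label. $\square$

Assumption A1 holds in two natural situations. In the first, $G$ is arid and each label is non-injective. In the second, $G$ is arbitrary, and each variable has two categories that none of its children distinguishes. Neither restricts how the hidden variables act. Some compactness is needed: with injective labels, $X\to Y$, $Y\to X$ and $X\leftrightarrow Y$ all produce every positive distribution.

The next theorem shows that $G^\circ$ is identifiable and that no finer description of the graph is. The remaining proofs are in the supplementary material.

**Theorem 2.** *Let $G$ satisfy A1.*

*(a) $G^\circ$ is maximal arid and satisfies A1. For $G'$ satisfying A1, we have $Z_{G'}=Z_G$ if and only if $G'^\circ=G^\circ$. In that case $M_{G'}$ and $M_G$ coincide near every positive product distribution.*

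*(b) Fix any hidden structure for $G$. For almost every $\theta$, every graph $G'$ with $P_\theta\in Z_{G'}$ has $d_{G'}\ge d_G$. If $G'$ satisfies A1, equality holds if and only if $G'^\circ=G^\circ$.*

Thus the equivalence classes correspond one-to-one to the maximal arid graphs with non-injective labels.

We now turn to causal effects. The difficulty is that a bidirected edge of $K=G^\circ$ may conceal a directed edge of $G$. The following construction finds all such edges. It is related to the edge-addition rules of Henson *et al.* [2014] and Evans [2016].

Work in $K$, and let $N[v]$ consist of $v$ and its bidirected neighbors. Let $\operatorname{Dom}(v)$ be the largest set $U\ni v$ such that

$$N[t]\subseteq N[v]\quad\text{and}\quad f_{wt}\le f_{wv}\ \text{ for all }w\notin U,\qquad\text{for every }t\in U. \tag{5}$$

It exists because unions of such sets again satisfy (5), and it is found by deleting violating vertices from $V$. Write $u\preceq v$, and say that $v$ *dominates* $u$, if $u\in\operatorname{Dom}(v)$. The *envelope* $\widehat K$ is $K$ together with an edge $u\to v$ for all distinct $u\preceq v$. It may have directed cycles.

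Let $A$ and $Y$ be disjoint nonempty vertex sets. Let $D$ be the set of vertices with a $\widehat K$-path to $Y$ that avoids $A$. An *obstruction* is a component $S$ of $D$ together with a connected set $C\supsetneq S$ in which every vertex has a $\widehat K$-path to $S$ inside $C$. This is the hedge condition of Shpitser and Pearl [2006], applied to the envelope.

**Theorem 3.** *Let $G$ satisfy A1 and let $K=G^\circ$.*

*(a) If there is no obstruction, one rational function of $P$, depending only on $K$, $A$ and $Y$, equals $P(x_Y\mid do(x_A))$ in every model with canonical graph $K$.*

*(b) If there is an obstruction, then for every hidden structure for $G$ and almost every $\theta$, a continuum of models with canonical graph $K$ have the distribution $P_\theta$ and pairwise different effects. Moreover, no function of $P$ equals the effect for almost all parameters of every structure with canonical graph $K$.*

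*Given $K$, the criterion is decidable in polynomial time. If only arid graphs are admitted, the same statements hold with $K$ in place of $\widehat K$.*

Theorems 2 and 3 together decide from the distribution alone whether an effect is identifiable, and compute it when it is. Among maximal arid graphs, being told the graph identifies no additional effect.

For exact recovery of the graph, much less compactness suffices. Let the table of $v$ depend on its observed parents through one arbitrary function $F_v(x_{\mathrm{pa}(v)})$, with hidden parents as before.

**Theorem 4.** *Consider all such models in which $G$ is maximal arid and*

> *A2. for each edge $u\to v$, there is a value $c$ of the other parents of $v$ for which $F_v(\cdot,c)$ is neither constant nor injective on $\mathcal X_u$.*

*One function of $P_\theta$ returns $G$ and all the partitions $F_v$, for every such model, every hidden structure and almost every $\theta$.*

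Finally, we return to the model of Section 2 and its two estimators.

**Theorem 5.** *Let $G$ satisfy A1 and fix any hidden structure. For almost every $\theta$, with probability tending to one as $m\to\infty$, every BIC maximizer among graphs satisfying A1 has canonical graph $G^\circ$, and Algorithm 1 returns $G^\circ$. Given the probability table, the algorithm uses a number of arithmetic operations polynomial in $|\mathcal X|$.*

## 4 Examples

We illustrate the theorems on standard graphs with non-injective labels. The conclusions follow from the definitions, and we report no simulations.

**No confounding.** If $K$ is a DAG, any graph with canonical graph $K$ has no bidirected edges and hence equals $K$. The DAG, the absence of confounding and all effects are therefore identified. This includes complete DAGs, which imply no conditional independence or Verma constraint.

**Instrumental variable.** For $Z\to X\to Y$ with $X\leftrightarrow Y$, we have $\langle Y\rangle=\{X,Y\}$. The canonical graph has $Z\to X$, $Z\to Y$ and $X\leftrightarrow Y$. The effects of $Z$ are identified, while the effect of $X$ on $Y$ is not.

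**Front door.** The graph $X\to Z\to Y$ with $X\leftrightarrow Y$ is maximal arid, but $X\preceq Y$. The data cannot exclude a direct edge $X\to Y$, and the effect of $X$ on $Y$ is obstructed. Adding a new cause $W\to X$ removes the domination. The graph and the effect are then both identified. Bhattacharya and Nabi [2022] use a similar auxiliary variable to test the front-door model when the roles of the variables are known.

**Napkin.** For $W\to Z\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$, the graph is maximal arid and no vertex dominates another. Every connected set strictly containing $Y$ has $W$ as a sink. So the effect of $X$ on $Y$ is identified without prior knowledge of the graph.

## 5 Conclusion

Hidden compact representations carry information about confounding as well as direction. We have characterized the graph they identify and the effects that follow from it. The results concern almost all parameters and rely on exact ties, so a cause needs at least three categories for its edge to be oriented. The table size $|\mathcal X|$ is exponential in the number of variables. Approximate ties and faster algorithms for sparse graphs remain open.

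# Supplementary Material

## A Perturbations and Dimension

The first lemma is a perturbative form of the parity construction of Shpitser and Pearl [2006].

**Lemma 1.** *Take a model on $G$ and connected sets $C_1,\dots,C_k$. For $v\in C_i$, let $\gamma_{iv}$ be a function of the arguments of $p_v$ with $\sum_{x_v}\gamma_{iv}=0$. For all small $t\in\mathbb R^k$, there is a model on $G$ with*

$$Q_S^t=\mathbb E_H\sum_I\ \prod_{i\in I}\Big(t_i\prod_{v\in C_i}\gamma_{iv}\Big)\prod_{v\in S\setminus\bigcup_{i\in I}C_i}p_v\qquad\text{for all }S.$$

*Here $I$ ranges over the index sets, including $\emptyset$, whose $C_i$ are pairwise disjoint subsets of $S$.*

*Proof.* Choose a bidirected spanning tree of each $C_i$. Put a new independent fair sign on each edge of each tree. Let $\xi_{iv}$ be the product of the signs of tree $i$ at $v$. Replace $p_v$ by

$$p_v+\sum_{i:\,v\in C_i}\epsilon_{iv}\xi_{iv}\gamma_{iv},\qquad\text{where }\prod_{v\in C_i}\epsilon_{iv}=t_i.$$

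For each $i$, take all but one of the $\epsilon_{iv}$ to be small nonzero constants. The tables are then positive, normalized and affine in $t$.

Expand their product over $S$. A term survives averaging over the signs exactly when, for each $i$, the vertices choosing $i$ include both ends or neither end of every edge of tree $i$. These vertices must therefore form $\emptyset$ or $C_i$. $\square$

**Lemma 2.** *The set $Z_G$ has dimension $d_G$. The Jacobian of $\theta\mapsto P_\theta$ always has rank at most $d_G$, and some hidden structure attains this rank. If $G\subseteq G'$ and $T_G=T_{G'}$, then $Z_G=Z_{G'}$, and $M_G$ and $M_{G'}$ coincide near $\mu$.*

*Proof.* Let $G'$ be as stated, possibly $G'=G$, and put $d=d_G$. Choose a basis $g_1,\dots,g_d$ of $T_G$ consisting of products $g_i=\prod_{v\in C_i}g_{iv}$ as in Theorem 1. Lemma 1, with $p_v=\mu_v$ and $\gamma_{iv}=\mu_vg_{iv}$, gives a polynomial family

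$$P^t=\mu\Big(1+\sum_it_ig_i+O(|t|^2)\Big)\in M_G\subseteq M_{G'}.$$

By Theorem 1, there are $|\mathcal X|-d$ polynomials that vanish on $M_{G'}$ and have independent differentials at $\mu$. Near $\mu$, their zero set is a $d$-dimensional manifold. By the inverse function theorem, the $P^t$ fill a neighborhood of $\mu$ in it. So $M_G$, $M_{G'}$ and the family $P^t$ coincide near $\mu$.

Every hidden structure for $G'$ maps an open set of parameters into this neighborhood. Its Jacobian thus has rank at most $d$ on an open set, and hence everywhere. Likewise, a polynomial vanishing on the family $P^t$ vanishes on all of $M_{G'}$. Both $Z_G$ and $Z_{G'}$ are therefore the Zariski closure of this $d$-dimensional family. $\square$

## B The Envelope and the Proof of Theorem 2

Let $K=G^\circ$, and recall that $K$ has no bows. If $u\preceq v$ and $u\ne v$, then $u\leftrightarrow v$. Call $u$ and $v$ *twins* if each dominates the other.

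For a linear order $\tau$ of $V$, obtain $K_\tau$ from $\widehat K$ by deleting the directed edges between twins that go against $\tau$. Give the remaining added edges injective labels.

**Lemma 3.**

1. *The relation $\preceq$ is transitive. If $t\to c$ in $\widehat K$ and $c\preceq v$, then $t\preceq v$ or $t\to v$ in $K$.*
2. *If $B\subseteq C$, the set $C$ is connected, and every vertex of $C$ is dominated by a vertex of $B$, then $B$ is connected.*
3. *Suppose every vertex of $C$ has a $\widehat K$-path inside $C$ to $B\subseteq C$. Then every vertex of $C$ is dominated by a vertex with a $K$-path inside $C$ to $B$.*
4. *Every directed cycle of $\widehat K$ lies in a class of twins. Hence $K_\tau$ is acyclic.*
5. *$T_{K_\tau}=T_K$.*

*Proof.* (1) If $u\preceq v$, then $\operatorname{Dom}(u)\cup\operatorname{Dom}(v)$ satisfies (5) for $v$. This proves transitivity, and with it the second claim when $t\to c$ is an added edge. If it is an edge of $K$ and $t\not\preceq v$, then $f_{tc}\le f_{tv}$, so $t\to v$ in $K$.

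(2) Choose $\rho(t)\in B$ dominating $t$, with $\rho$ the identity on $B$. If $t\leftrightarrow t'$, then $t\in N[\rho(t')]$, and so $\rho(t')\in N[t]\subseteq N[\rho(t)]$. Thus $\rho$ maps adjacent vertices to adjacent or equal vertices.

(3) Use induction on the length of the path, together with (1).

(4) Suppose an edge $w\to t$ of $K$ lies on a cycle. By (3), $t\preceq v$ for some $v$ with a $K$-path to $w$. This gives a $K$-path of positive length from $v$ to $t$. No vertex on it is a $K$-parent of $v$, since $K$ is acyclic. Working backward with (1), all its vertices are dominated by $v$. Its first edge is then part of a bow, a contradiction. So cycles use only added edges, and transitivity applies.

(5) By the definition of $T_G$, the inclusion $K\subseteq K_\tau$ gives $T_K\subseteq T_{K_\tau}$. Conversely, let $C$ be connected and consider $W_C$ in $K_\tau$. If an added edge of $K_\tau$ enters $C$ from $u\notin C$, then $C\cup\{u\}$ is connected and $W_C\subseteq W_{C\cup\{u\}}$. So we may assume that no added edge enters $C$.

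Splitting each $L_v$ into $L_v^0$ and the constants writes $W_C$ as the sum of the spaces

$$\bigotimes_{v\in B}L_v^0\otimes\bigotimes_{u\notin C}L(f_{uC}),\qquad s(C)\subseteq B\subseteq C. \tag{6}$$

Fix $B$, and let $B'$ be the set of vertices with a $K$-path inside $C$ to $B$. By parts (2) and (3), $B'$ is connected. Its sinks in $K$ lie in $B$.

Let $u\notin C$ have a child $t\in C$, and choose $v\in B'$ with $t\preceq v$. If $u\preceq v$, then $u$ and $v$ are twins, because $u\to v$ is absent from $K_\tau$. This would give $t\preceq u$ and hence a bow in $K$. So $u\not\preceq v$, and $f_{ut}\le f_{uv}$. It follows that $f_{uC}\le f_{uB'}$. The space (6) therefore lies in the space $W_{B'}$ of $K$. $\square$

**Lemma 4.** *If $\tau$ is a topological order of $G$, then $G\subseteq K_\tau$. Moreover, $T_G=T_K$. Under A1, $K^\circ=K$, and $K_\tau^\circ=K$ for every linear order $\tau$.*

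*Proof.* We first check that $U=\langle v\rangle$, computed in $G$, satisfies (5) in $K$. Let $t\in U$ and $w\in N[t]$. Let $C$ be a witness for $w\leftrightarrow t$, or $C=\{t\}$ if $w=t$. Then $C\cup U$ is connected with sinks in $\{w,v\}$, so $w\in N[v]$. Also $\langle t\rangle\subseteq U$, so for $w\notin U$ we have $f^\circ_{wt}\le f_{wU}=f^\circ_{wv}$.

Now take an edge $u\to v$ of $G$. If $u\in\langle v\rangle$, then $u\preceq v$, and $K_\tau$ has this edge with an injective label. Otherwise $f_{uv}\le f^\circ_{uv}$. Each bidirected edge of $G$ is its own witness. Hence $G\subseteq K_\tau$, and $T_G\subseteq T_K$ by Lemma 3.

For the reverse inclusion, let $C$ be connected in $K$. Let $C'$ be the union of the sets $\langle v\rangle$, $v\in C$, and of one witness for each bidirected edge within $C$. Then $C'$ is connected in $G$, and its $G$-sinks lie in $C$. They are $K$-sinks of $C$, because $v\to w$ in $K$ gives $v$ a $G$-child in $\langle w\rangle$. Finally, $f^\circ_{uC}\le f_{uC'}$ for $u\notin C'$. So the space $W_C$ of $K$ lies in the space $W_{C'}$ of $G$.

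Let $G'$ be $K$ or any $K_\tau$. Then $T_{G'}=T_G$. The graph $G'^\circ$ contains every bidirected edge of $K$ and has no bows. For any other pair, the space (4) is proper by A1, and so it determines the edge and its label. Thus $G'^\circ=K$. $\square$

**Proof of Theorem 2.** (a) By Lemma 4, $K^\circ=K$. If $\langle v\rangle\ne\{v\}$ in $K$, some parent of $v$ lies in $\langle v\rangle$, which gives a bow in $K^\circ=K$. So $K$ is maximal arid, and its labels are non-injective by A1.

For a topological order $\tau$ of $G$, apply Lemma 2 to $G\subseteq K_\tau$ and to $K\subseteq K_\tau$. This gives $Z_G=Z_K$, and $M_G=M_K$ near $\mu$, where $\mu$ was arbitrary. The same holds for every $G'$ with $G'^\circ=K$. Conversely, $Z_{G'}=Z_G$ implies $T_{G'}=T_G$, and Theorem 1 gives $G'^\circ=G^\circ$.

(b) Let $M$ be the set of distributions of the fixed hidden structure. If $M\not\subseteq Z_{G'}$, then $P_\theta\in Z_{G'}$ forces a nonzero polynomial in $\theta$ to vanish. There are finitely many graphs, so for almost every $\theta$, the relation $P_\theta\in Z_{G'}$ implies $M\subseteq Z_{G'}$. Theorem 1 then gives $T_G\subseteq T_{G'}$. Under A1, these spaces are equal exactly when the canonical graphs agree, by Theorem 1 and Lemma 4. $\square$

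## C Proof of Theorem 3

**Sufficiency.** By Lemma 4, all edges of any graph with canonical graph $K$ are edges of $\widehat K$. So in every such model, R2 and R3 give

$$P(x_Y\mid do(x_A))=\sum_{x_{D\setminus Y}}\prod_{S}Q_S,$$

where $S$ ranges over the components of $D$ in $K$.

Fix $S$ and start from $R=V$. Alternately replace $R$ by its vertices with a $\widehat K$-path to $S$ inside $R$, and by its component containing $S$. In the first step, the new $Q_R$ is a margin of the old one. In the second step it is given by (2), with a chain that adds one class of twins at a time in topological order. This chain exists by Lemma 3(4), and it is admissible because twins are joined by bidirected edges. Forré and Mooij [2019] treat strongly connected components in the same way.

The process ends at a connected set in which every vertex has a path to $S$. Any obstruction $C$ for $S$ stays inside $R$ throughout. So the process ends at $S$ exactly when $S$ has no obstruction. This gives both the formula and the polynomial-time test.

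**Necessity.** Let $(S,C)$ be an obstruction. Then $C$ meets $A$, since otherwise $C\subseteq D$ and $S$ would not be a component. Let $D'\subseteq D$ be the set of vertices with a $G$-path to $Y$ avoiding $A$. Connectedness below refers to $K$.

*Step 1: moving the obstruction to true ancestors of $Y$.* We find connected sets $R\subseteq C$ such that $R\subseteq D'$, the set $C$ meets $A$, and every vertex of $C$ has a $\widehat K$-path to $R$ inside $C$.

If $\langle v\rangle$, computed in $G$, meets $A$ for some $v\in D'$, take $R=\{v\}$ and replace $C$ by $\langle v\rangle$.

Otherwise $\langle v\rangle\subseteq D'$ for all $v\in D'$. Every $K$-parent of a vertex of $D'$ then lies in $D'\cup A$. By Lemma 3(1) and induction along paths to $Y$, every vertex of $D$ is dominated by a vertex of $D'$. The two vertices lie in the same component of $D$. So $R=S\cap D'$ is connected by Lemma 3(2), and each vertex of $S\setminus R$ has a $\widehat K$-edge into $R$. The original $C$ then has the required properties.

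*Step 2: choosing an acyclic graph.* Let $\tau$ list $A$ first, followed by the other vertices in a topological order of $G$. Let $B'$ be the set of vertices with a $K$-path to $R$ inside $C$. By Lemma 3, $B'$ is connected, and a vertex $a\in A\cap C$ is dominated by some $v\in B'$.

If $v\in A$, put $C'=B'$. Otherwise $a\to v$ is an edge of $K_\tau$, and we put $C'=B'\cup\{a\}$. In both cases $C'\supseteq R$ is connected and meets $A$, and every $w\in C'\setminus R$ has a $K_\tau$-child $c(w)\in C'$.

*Step 3: transferring the true model to $K_\tau$.* Twins have the same set $N[\cdot]$. We may therefore make each hidden parent of a vertex a parent of all its twins, without creating an edge outside $K$. Twins also receive the same labels in $K_\tau$ from every vertex outside their class. These labels do not depend on $\tau$, and they refine those of $G$ by Lemma 4.

The product of the true tables of a class is thus a positive conditional distribution of that class, given these labels and hidden parents. Refactor it by the chain rule in the order $\tau$. Add ignored hidden variables for any remaining bidirected edges. We obtain a model on $K_\tau$ with distribution $P_\theta$, whose tables are rational in $\theta$. From now on, $p_w$ and $Q_B$ refer to this model.

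*Step 4: changing the effect while preserving $P$.* For $w\in D'\setminus Y$, choose a $G$-child $c'(w)\in D'$ and a nonzero function $a_w(x_w)$ of the $G$-label $f_{wc'(w)}$ with sum zero. For $w\in Y$, choose any nonzero $a_w(x_w)$ with sum zero. Put

$$g_w=a_w\prod_{u:\,c'(u)=w}a_u\quad(w\in D'),\qquad g_R=\prod_{w\in R}g_w.$$

Within $D'$, the labels of $K_\tau$ refine those of $G$. So $g_w$ is a function of the arguments of $p_w$.

For $w\in C'\setminus R$, choose a function $b_w(x_w)$ of the $K_\tau$-label on $w\to c(w)$, with $\sum_{x_w}b_w=0$ and $\sum_{x_w}b_w^2=1$. Writing $p_w=b_w\cdot b_w+(p_w-b_w^2)$, we get

$$g_R\prod_{w\in C'\setminus R}p_w=\sum_{J\subseteq C'\setminus R}g_R\prod_{w\in J}(b_w\cdot b_w)\prod_{w\in C'\setminus(R\cup J)}(p_w-b_w^2). \tag{7}$$

In each summand, assign the second copy of $b_w$ to $c(w)$, and every other factor to its own vertex. Each vertex $v\in C'$ then holds a function of the arguments of $p_v$ that sums to zero over $x_v$.

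Apply Lemma 1 with one copy of $C'$ for each summand of (7), each with coefficient $-t$. Add the set $R$, with factors $g_w$ and coefficient $t$. Any two of these sets intersect, so no cross terms occur. In $Q_V^t$ the added terms cancel by (7). In $Q_{V\setminus A}^t$ only the term for $R$ appears, since $C'$ meets $A$. Hence, exactly,

$$P^t=P_\theta,\qquad P^t(x_Y\mid do(x_A))=P^0(x_Y\mid do(x_A))+t\,\Delta(\theta),$$

where

$$\Delta(\theta)=\sum_{x_{V\setminus(A\cup Y)}}g_R\,Q_{V\setminus(A\cup R)}.$$

*Step 5: the change is generically nonzero.* The table $\Delta$ is rational in $\theta$, so one nonzero value suffices. Take the true tables to be $1/|\mathcal X_w|+\epsilon g_w$ for $w\in D'\setminus R$, and uniform elsewhere. They are already tables for $K_\tau$, so Step 3 leaves them unchanged. The coefficient of $\epsilon^{|D'\setminus R|}$ in $\Delta$ is

$$\sum_{x_{D'\setminus Y}}\prod_{w\in D'}g_w=\prod_{y\in Y}a_y(x_y)\prod_{w\in D'\setminus Y}\sum_{x_w}a_w(x_w)^2\not\equiv0.$$

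Thus $\Delta(\theta)\ne0$ for almost every $\theta$. Since $K_\tau^\circ=K$, this proves the first claim of (b).

For the second claim, use Lemma 2 to choose a hidden structure and a parameter $\theta$ at which the Jacobian has rank $d_G$ and $\Delta(\theta)\ne0$. The perturbed model at $t=0$ depends smoothly on $\theta$ and has distribution $P_\theta$. So the Jacobian in its enlarged parameter space also has the maximal rank $d_G$, there and nearby.

The constant rank theorem gives local coordinates $(r,z)$ in which the fibers of $P$ are the sets where $r$ is constant. The $t$-direction shows that the effect has a nonzero derivative in $z$. If the effect equaled a function of $P$ almost everywhere, Fubini's theorem and continuity would make it independent of $z$. This is a contradiction.

**Arid graphs.** If $G$ is arid, then $G\subseteq K$, so the sufficiency argument applies with $K$ in place of $\widehat K$. For necessity, we then have $D'=D$. Apply Steps 4 and 5 and the rank argument directly on $K$, with $R=S$ and $C'=C$. $\square$

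## D Proof of Theorem 4

There are countably many choices of $G$, the $F_v$ and the hidden structure. Let $Z$ be the Zariski closure of the true family. As in Theorem 2(b), for almost every $\theta$, it is the smallest of these countably many closures that contains $P_\theta$. We show that $Z$ determines $G$.

Fix $u,v$ and a value $c$ of all other variables. Fix a sequence of positive product distributions $\mu^k$ that are uniform at $u$ and $v$ and converge elsewhere to the point mass at $c$. Let $\Lambda$ consist of all limits of sequences $\psi^k$, where $\psi^k\in\operatorname{Tan}(Z)$ at $\mu^k$. Let $\Pi_c$ be the image of $\Lambda$ under

$$\psi\mapsto(I-E_u)(I-E_v)\psi(\cdot,\cdot,c).$$

This map is the limit of the maps $\pi_{uv}$, and $\Pi_c$ is determined by $Z$.

If $u\leftrightarrow v$, the first part of the proof of Theorem 1 applies with $C=\{u,v\}$ and factors that ignore the parents. It gives $\Pi_c=L_u^0\otimes L_v^0$ for every $c$. Otherwise we claim that

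$$\Pi_c=L^0(F_v(\cdot,c))\otimes L_v^0+L_u^0\otimes L^0(F_u(\cdot,c)), \tag{8}$$

where $F_v(\cdot,c)$ is constant if $u$ is not a parent of $v$, and likewise for $F_u$.

Varying the table of $v$ alone, or of $u$ alone, gives the inclusion $\supseteq$. For the converse, expand $\psi^k$ in the terms (3), regarding all directed edges as injectively labeled. Since $G$ is maximal arid, the only connected sets with sinks in $\{u,v\}$ are $\{u\}$ and $\{v\}$. So $\pi_{uv}\psi^k$ is a fixed linear combination of $\pi_{uv}\psi^k_{\{u\}}$ and $\pi_{uv}\psi^k_{\{v\}}$.

The table $Q_{\{v\}}$ is a function of $x_v$ and $F_v$, and hence so is $\psi^k_{\{v\}}$. By (2), the map $\psi\mapsto\psi_{\{v\}}$ is built from the operators $E_w$ by composition, addition and subtraction. It therefore converges as $\mu^k$ does. The same holds for $u$, and passing to the limit proves (8).

By A2, $u\to v$ holds exactly when $\Pi_c=U\otimes L_v^0$ for some $c$ and some $U$ with $0\ne U\ne L_u^0$. The vertices are nonadjacent exactly when every $\Pi_c$ is zero. The remaining pairs are bidirected, so $G$ is determined.

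Since $G$ is arid, the shrinking process of Section C, run in $G$, shows that each $\{v\}$ is reachable. Thus $P_\theta$ determines $Q_{\{v\}}$. For almost every $\theta$, two rows of this table agree exactly when their values of $F_v$ agree. $\square$

## E Proof of Theorem 5

**BIC.** If $P_\theta\notin Z_{G'}$, then $M_{G'}$ is at positive distance from $P_\theta$. By Pinsker's inequality and the law of large numbers, its maximal log-likelihood falls below that of $P_\theta$ by an amount of order $m$.

If $P_\theta\in Z_{G'}$ and $G'^\circ\ne G^\circ$, then $d_{G'}>d_G$ by Theorem 2. Even the unrestricted multinomial model exceeds the log-likelihood of $P_\theta$ by only $O_p(1)$, while the extra penalty is at least $\frac12\log m$.

In both cases, $G'$ scores below $G$ with probability tending to one. There are finitely many graphs.

**Algorithm 1.** Let $M$ be the true family and $K=G^\circ$. The algorithm can test only finitely many rational identities. For almost every $\theta$, each of them that holds at $P_\theta$ holds on all of $M$. We show by induction that $K_B$ is the induced graph $K[B]$ whenever $B$ contains all its $K$-ancestors.

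The graph $K[B]$ is maximal arid. The margins on $B$ of all distributions in $M_K$ fit it. Since $P_\theta\in Z_K$, so does $(P_\theta)_B$. Take a sink $v$ of $B$, with its parents $I$ and bidirected neighbors $J$ in $K[B]$. By R1, the algorithm merges all categories merged by $f^\circ_{uv}$.

Suppose it merged another pair. The corresponding identity for $\Phi_{\{v\}}$ would hold on $M$, so its linearization would hold on $\operatorname{Tan}(M)=T_K$. Choose $0\ne a\in L_v^0$, and choose $b\in L(f^\circ_{uv})$ separating the pair. Along the curve $\mu(1+tab)$ in $M_K$, we have $\Phi_{\{v\}}=\mu_v(1+tab)$, which violates the linearized identity. Hence $K[B]$ is among the kept graphs.

If $G'$ is any kept graph, the margins on $B$ of all members of $M$ fit $G'$. Since $T_{K[B]}\subseteq T_K=\operatorname{Tan}(M)$, the tangent space of these margins contains $T_{K[B]}$. The second part of the proof of Theorem 1 gives $T_{K[B]}\subseteq T_{G'}$. Equality of dimensions forces $G'=K[B]$, again by Theorem 1. This completes the induction.

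The empirical distribution has error $O_p(m^{-1/2})$, and all tested expressions are smooth at $P_\theta$. With tolerance $m^{-1/4}$, all comparisons are therefore correct with probability tending to one.

Finally, let $n=|V|$. There are at most $n6^n$ candidates. Each requires at most $2^n$ tables $\Phi_S$ and one rank computation for (1). Since $2^n\le|\mathcal X|$, the total cost is polynomial in $|\mathcal X|$. $\square$
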